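# Estimating Omissions When Items Are Missed Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mark-recapture estimates, which go back to Petersen and Lincoln, are usually justified by two assumptions: the searches are independent, and every item has the same chance of being found. The usual error bars need a third, that items are not found or missed in clusters. We determine when the first two assumptions alone allow the number missed to be bounded. For many small searches there is a sharp threshold. If the fraction missed exceeds $\alpha$, no $1-\alpha$ confidence interval can be relied on to have a finite upper end. If it is below $\alpha$, there is an interval that is valid in finite samples under every form of clustering, has relative length tending to zero, and adapts to the unknown cluster size at the optimal rate. For a fixed number of searches with success probabilities $p_j$, the threshold for a finite limit is $\prod_j(1+p_j)=1/\alpha$. At the 95% level, five searches are the fewest that can say anything. The main tool is an exact inequality that gives a closed-form limit for the number missed. The threshold disappears when each search stops at a predetermined number of items.

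## 1 Introduction

The overlap between two searches carries information about what both have missed. Since Petersen (1896) and Lincoln (1930) this observation has been developed into a standard census technique (Chapman 1951, Darroch 1958, Seber 1982). Webster and Kemp (2013) argued for its routine use in literature reviews, and calculated exact posterior moments for the number of omitted items.

The usual argument runs as follows. Searchers A and B find $N_A$ and $N_B$ of the $N$ items, with $N_{AB}$ in common. If they work independently and no item is easier to find than another, then B should recover about the same fraction of A's items as of all items, so that

$$N\approx \frac{N_AN_B}{N_{AB}}. \tag{1}$$

The accuracy of (1) is then assessed with the hypergeometric distribution. This step needs a further assumption, that all sets of a given size are equally likely to be returned by a search. That is often implausible. A reviewer who overlooks one keyword loses all the papers that use it, animals travel in groups, and a census misses whole households. Every item may have the same chance of being found while the omissions are strongly dependent.

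Earlier treatments of clustering model it, for example through known households (Cowan and Malec 1986), or inflate the variance by an estimated factor (Anderson, Burnham and White 1994). Eriksson (2026) allows set-valued observations in the related problem of predicting future discoveries. The robust intervals of Sun et al. (2020) concern a different kind of dependence, that between searches. When items differ arbitrarily in how easily they are found, $N$ is not identified (Link 2003) and confidence intervals must be one-sided (Mao and Lindsay 2007). We know of no earlier result that says when $N$ can be bounded if the clustering is unrestricted.

The answer depends on the confidence level. Our main result, Theorem 3, says roughly that after many small searches *the number missed can be determined with 95% confidence precisely when fewer than 5% of the items have been missed*. On the favourable side of this threshold, and with enough searches, protection against all clustering costs only a constant factor in the length of the interval.

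Section 2 formulates the problem. Section 3 derives an exact limit for the number missed, locates the threshold, and gives examples. Webster and Kemp distinguished searches for every item from searches for a predetermined number. Section 4 shows that under clustering this distinction can decide whether a finite limit exists at all. Section 5 concludes, and the longer calculations are in the appendices.

## 2 Formulation

### 2.1 Searches for every item

Searchers $j=1,\dots,k$ return independent random subsets $S_j$ of a set of $N$ items. The only other assumption is that

$$P(x\in S_j)=p_j\quad\text{for every item }x. \tag{2}$$

Any such collection of distributions is called a *model*. The number $N$, the $p_j$ and the dependence within each search are all unknown, and the searchers need not be alike.

Write $N_j=|S_j|$, and let $m_x$ be the number of searchers who find $x$. Let $N_f$ be the number of different items found, and $X=N-N_f$ the number missed. The data are the numbers of items found by exactly each non-empty group of searchers.

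Fix $0<\alpha<1/2$. An interval calculated from the data is *honest* if it contains $N$ with probability at least $1-\alpha$ in every model. Its upper end may be infinite.

One family of models will serve as a benchmark. In the *cluster model* there are $M$ clusters of $c$ items, so $N=cM$, and searcher $j$ finds each whole cluster independently with probability $p_j$. The case $c=1$ is the *classical model*.

### 2.2 Many small searches

A *many-search sequence* is a sequence of models in which

$$\sum_j p_j\to t\in(0,\infty),\qquad \frac1{N^2}\sum_j E N_j^2\to0 . \tag{3}$$

Then $\sum_jp_j^2\to0$, so each $m_x$ is asymptotically Poisson with mean $t$. Let $f_r$ be the number of items with $m_x=r$. Deleting search $j$ changes $f_r$ by at most $N_j$, so the Efron–Stein (1981) inequality gives $\operatorname{Var}f_r\le\sum_jEN_j^2$. Hence, in probability,

$$\frac{f_r}{N}\to \frac{e^{-t}t^r}{r!},\qquad \frac XN\to u:=e^{-t}. \tag{4}$$

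Thus $u$ is the limiting fraction missed. The amount of clustering will be measured by $n$ and $s$, where

$$n=\max_jN_j,\qquad s^2=\sum_{x,y}G(x,y)^2,\qquad G(x,y)=\sum_jP(x\in S_j,\ y\in S_j). \tag{5}$$

Since $En^2\le\sum_jEN_j^2$ and $s^2\le(\sum_jp_j)\sum_jEN_j^2$, condition (3) gives $n+s=o_P(N)$.

## 3 Results

### 3.1 An exact limit for the number missed

Measure the agreement between the searchers by

$$W=\frac1{N_f}\sum_{y\text{ found}}\left(2^{m_y}-1\right), \tag{6}$$

with $W=0$ if nothing is found. We show that a large $W$ rarely coincides with the omission of any given item $x$.

Put the other items in a uniformly random order. If $x$ is missed and something is found, the first found item in this order is uniform among the found items. (The same device underlies min-wise hashing; see Broder 1997.) Therefore $E[W;\,x\text{ missed}]$ is the average, over orders $y_1,\dots,y_{N-1}$, of

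$$\sum_{l=1}^{N-1}E\left[2^{m_{y_l}}-1;\ x,y_1,\dots,y_{l-1}\text{ all missed}\right].$$

Fix the order. Let $b_{j,l}$ be the probability that $S_j$ contains none of $x,y_1,\dots,y_l$, and put $d_{j,l}=b_{j,l-1}-b_{j,l}$. By (2), $b_{j,0}=1-p_j$ and $0\le d_{j,l}\le p_j$. Independence of the searches gives

$$E\left[z^{m_{y_l}};\ x,y_1,\dots,y_{l-1}\text{ all missed}\right]=\prod_j(b_{j,l}+z\,d_{j,l}).$$

For $d_j\ge0$, the difference $\prod_j(v_j+d_j)-\prod_jv_j$ is nondecreasing in each $v_j\ge0$. Raising $v_j$ from $b_{j,l}+d_{j,l}$ to $b_{j,l}+p_j$ therefore bounds the $l$th term of the sum:

$$\prod_j(b_{j,l}+2d_{j,l})-\prod_j(b_{j,l}+d_{j,l})\le\prod_j(b_{j,l-1}+p_j)-\prod_j(b_{j,l}+p_j). \tag{7}$$

The right sides telescope, and their sum is at most $\prod_j(b_{j,0}+p_j)=1$.

There may also have been an earlier search $S_0$, about which we assume only that it is independent of $S_1,\dots,S_k$. In that case let $X$ count the items missed by all the searches, and let $D$ count the found items outside $S_0$. We still calculate $W$ from $S_1,\dots,S_k$ alone. Averaging the bound over the $X+D$ items outside $S_0$ gives $E[WX/(X+D)]\le1$, with $0/0=0$. Markov's inequality then completes the proof of the following.

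**Theorem 1.** *In every model, and for every item $x$,*

$$E[W;\ x\text{ missed}]\le1. \tag{8}$$

*With probability at least $1-\alpha$,*

$$X\le\frac{D}{\alpha W-1}, \tag{9}$$

*where the limit is read as infinite if $\alpha W\le1$, and $D=N_f$ if there is no earlier search.*

In the terminology of Vovk and Wang (2021), the product of $W$ and the fraction missed is an e-value.

None of the weights $2^r-1$, $1\le r\le k$, can be increased. If each searcher returns one uniformly chosen item, then (7) is an equality and the left side of (8) is $1-N^{-k}$. Increasing the $r$th weight adds a term of order at least $N^{1-r}$, which violates (8) for large $N$.

### 3.2 When a finite limit is possible

The limit (9) is sometimes infinite, and this cannot be avoided. As in Bahadur and Savage (1956), the obstruction is a large event that happens not to occur.

Take any model and add $H$ new items. Let searcher $j$ behave as before with probability $1/(1+p_j)$, and otherwise return exactly the new items. Every item, old or new, is now found by $j$ with probability $p_j/(1+p_j)$, so (2) holds.

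With probability $\prod_j(1+p_j)^{-1}$ all the searchers behave as before, and the data then have their original distribution. The upper end $N_+$ of an honest interval must therefore satisfy, in the original model,

$$P(N_+<N+H)\le\alpha\prod_j(1+p_j).$$

Letting $H\to\infty$ proves part (a) below. The converse (b) is proved in Appendix D.

**Theorem 2.** *(a) For every honest interval and every model,*

$$P(N_+<\infty)\le\alpha\prod_j(1+p_j). \tag{10}$$

*(b) Fix $k\ge2$ and positive $p_1,\dots,p_k$ with $\alpha\prod_j(1+p_j)>1$. There is an honest interval that is finite with probability tending to one, as $N\to\infty$, in the classical model with these probabilities.*

The interval in (b) is tuned to the $p_j$. The limit (9) needs no tuning and nearly reaches the same threshold, because in the classical model

$$W\to\frac{\prod_j(1+p_j)-1}{1-\prod_j(1-p_j)}\ \ge\ \prod_j(1+p_j)-1 .$$

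With very few searches the obstruction is complete. Take any observed sets and any $N\ge N_f$. Let each searcher return either the observed set or its complement, each with probability $1/2$. This is a model, and it produces the observed data with probability at least $2^{-k}$. Consequently, *if $2^{-k}>\alpha$, a non-randomised honest interval must contain every $N\ge N_f$, whatever the data.*

At the 95% level four searches are therefore uninformative. Five can be informative, since complete agreement gives $W=31>20$.

### 3.3 The threshold for many searches

In a many-search sequence $\prod_j(1+p_j)\to1/u$. Keeping finitely many values of $m_y$ in (6), and using (4), also gives

$$W\ge\frac{e^t-1}{1-e^{-t}}-o_P(1)=\frac1u-o_P(1). \tag{11}$$

So (9) becomes finite when $u<\alpha$, while (10) is restrictive when $u>\alpha$. However, (9) can overstate $X$ by a large factor. We now show that as soon as $u<\alpha$, the number missed can be determined with vanishing relative error.

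Define the observable sums

$$F_1=\sum_xm_x,\qquad F_2=\sum_xm_x(m_x-1),\qquad F_3=\sum_xm_x(m_x-1)(m_x-2),$$

and put

$$\hat N=\frac{F_1^2}{F_2},\qquad \tau=\frac{F_2}{F_1},\qquad Q=F_3-\frac{F_2^2}{F_1},\qquad V=\sum_{j\ne l}|S_j\cap S_l|^2 .$$

Sums over $j\ne l$ are over ordered pairs. Since $F_2=\sum_{j\ne l}|S_j\cap S_l|$, the estimate $\hat N$ is a pooled form of (1). Fix $0<\gamma<\alpha/4$ and consider the interval

$$\hat N-\Delta\ \le\ N\ \le\ \hat N+\Delta+\frac{4|Q|}{\gamma\tau^2},\qquad \Delta=C_\gamma\frac{(1+\tau)^3}{\tau^2}\left(n+\sqrt V\right). \tag{12}$$

Its upper end is replaced by infinity unless $(\alpha-4\gamma)W\ge1$. If $F_2=0$, the interval is $[N_f,\infty)$.

The idea is to condition on the size of the largest search. The searches then have bounded size, so the $F_r$ are stable. But (2) is lost, and the expected counts $\lambda_x$ may differ between items. The quantities $\tau^2(N-\hat N)$ and $Q$ estimate

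$$\sum_x(\lambda_x-\tau)^2\qquad\text{and}\qquad\sum_x\lambda_x(\lambda_x-\tau)^2$$

respectively. The first sum is nonnegative, which gives a lower limit in the manner of the moment bounds of Harris (1959) and Chao (1987). It is at most $1/\gamma$ times the second if every $\lambda_x\ge\gamma$. Inequality (8) supplies a sufficient version of this lower bound on the $\lambda_x$.

**Theorem 3.** *There is a constant $C_\gamma$, depending only on $\gamma$, for which (12) is honest for all $N$ and $k$. In any many-search sequence with limiting fraction missed $u$, the following hold.*

*(a) If $u>\alpha$, every honest interval has $\limsup P(N_+<\infty)\le\alpha/u<1$.*

*(b) If $u<\alpha$ and $\gamma<(\alpha-u)/4$, then (12) is finite with probability tending to one, and its length is $O_P(n+s)=o_P(N)$.*

*(c) Suppose in (b) that the models are cluster models, with equal $p_j$, $M\to\infty$ and $k\ge\sqrt M$. Then the length is $O_P(\sqrt{cN})$, and no honest interval has length $o_P(\sqrt{cN})$.*

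Part (a) follows from (10). Honesty is proved in Appendix B, and parts (b) and (c) in Appendix C.

The interval does not use the cluster size $c$, and the lower bound in (c) holds even if $c$ and the $p_j$ are known. For $c=1$ the length has the classical order $\sqrt N$.

The constant $\alpha/u$ in (a) is also sharp. Report the finite upper end whenever $(\alpha-4\gamma)W$ exceeds an independent uniform variable on $[0,1]$. The proof of honesty is unchanged. By (11), the probability of a short interval is then asymptotically at least $(\alpha-4\gamma)/u$, and $\gamma$ may be arbitrarily small.

### 3.4 Examples

Webster and Kemp (2013) discuss a review with $N_A=177$, $N_B=265$ and $N_{AB}=171$, and estimate $3.9$ omissions with standard deviation $2.5$. By Section 3.2, independence and (2) alone exclude no value of $X$ at any confidence level above 75%. The precision of that estimate therefore rests on the absence of clustering.

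Table 1 shows how many equally effective searches are needed to pass the threshold of Theorem 2.

| Probability $p$ of finding an item | 0.9 | 0.7 | 0.5 | 0.3 | 0.1 |
|---|---|---|---|---|---|
| Searches needed | 5 | 6 | 8 | 12 | 32 |

**Table 1:** The smallest $k$ with $(1+p)^k>20$, corresponding to 95% confidence.

As a hypothetical use of (9), suppose a main search is checked by six independent searches that satisfy (2). The checks find 200 different items, of which 110 are found six times, 70 five times, 18 four times and 2 three times. Then $W=46.92$. If four of these items are new, the 95% limit is $4/1.346<3$, so at most two items remain unfound. This holds whatever the clustering, and however biased the main search was.

### 3.5 Limitations of the model

Assumption (2) can be relaxed. For $0<\theta\le1$, call an item $x$ *$\theta$-findable* if $P(x\in S_j)\ge\theta P(y\in S_j)$ for all $y$ and $j$. Let $W_\theta$ be (6) with the weights $(1+\theta)^{m_y}-\theta^{m_y}$.

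For such an item put $p_j=P(x\in S_j)$. The left side of (7) becomes

$$\prod_j\left(b_{j,l}+\theta d_{j,l}+d_{j,l}\right)-\prod_j\left(b_{j,l}+\theta d_{j,l}\right),$$

and $\theta d_{j,l}\le p_j$, so the same bound applies. Thus (9), with $W_\theta$ in place of $W$, limits the number of $\theta$-findable items missed, assuming nothing except independence of the searches. It says nothing about items that are harder to find than this.

Independence between searches is used throughout. The constant $C_\gamma$ comes from repeated use of Chebyshev's inequality and is large. The interval (12) therefore establishes what is attainable, whereas (9) is the formula suited to routine use. We have not treated the boundary case $u=\alpha$.

## 4 Searching for a predetermined number of items

Suppose now that the sizes $N_j\ge1$ are fixed in advance, so that $p_j=N_j/N$. Coverage is then required only for models with these sizes, and the constructions of Section 3.2 are unavailable. For $j\ne l$,

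$$E\left[\,|S_j\cap S_l|\ \middle|\ S_j\right]=\frac{N_jN_l}{N}.$$

Hence $EF_2=K/N$, where $K=\sum_{j\ne l}N_jN_l$. By Markov's inequality, with probability at least $1-\alpha$,

$$N\le\frac{K}{\alpha F_2}. \tag{13}$$

This is finite as soon as one item is found twice. For two searches it is (1) divided by $\alpha$.

The conditional expectation above is constant, so overlaps of different unordered pairs are uncorrelated, and $\operatorname{Var}F_2\le2EV$. Put $\Lambda=F_1/N_f$, which is at least $\max(1,\sum_jp_j)$. Apply Chebyshev's inequality to $F_2$, and (18) of Appendix A to $V$, each with error probability $\alpha/2$. With probability at least $1-\alpha$,

$$\left|F_2-\frac KN\right|\le\sqrt{\frac{8V}{\alpha}+\frac{48\Lambda n^2}{\alpha^2}}. \tag{14}$$

In a many-search sequence $K\sim t^2N^2$ and $F_2/N\to t^2$ in probability. Since $EV\le s^2$, the right side of (14) is $O_P(n+s)$. Solving for $N$ gives an interval of length $O_P(n+s)$ for *every* $u$ in $(0,1)$. Fixing the sizes removes the threshold, provided that (2) still holds for the stopped searches.

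## 5 Conclusions

We asked what independent searches reveal about their omissions when items are equally easy to find but may be missed together. If everything is searched for, a finite upper limit requires enough searching for $\prod_j(1+p_j)$ to reach $1/\alpha$. Two searchers never achieve this at conventional confidence levels.

For many small searches the requirement is that the fraction missed be below $\alpha$. Once it is met, the number missed can be estimated with an honest error bar whose order adapts to the clustering. If the sizes are predetermined, the same accuracy is available whatever the fraction missed.

Where clustering cannot be ruled out, (9) provides an exact limit that can be reported beside the usual estimate. It needs only a record of how many searchers found each item.

## Appendix A: Fluctuations of the overlaps

Here the $S_j$ are independent, but (2) is not assumed. Put

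$$q_j(x)=P(x\in S_j),\qquad \lambda_x=\sum_jq_j(x),\qquad a_x=\sum_jq_j(x)^2,\qquad h=\sum_xa_x .$$

Let $\Lambda\ge1$ satisfy $\sum_j\max_xq_j(x)\le\Lambda$. Let $G_j(x,y)=P(x\in S_j,\,y\in S_j)$, define $G$ and $s$ by (5), and put $\sigma=s+h$. The entries of $G$ lie in $[0,\Lambda]$, and its operator norm is at most $s$.

For $r=2,3$ define $R_r$ by

$$F_r=\sum_x\lambda_x^r+\sum_xr\lambda_x^{r-1}(m_x-\lambda_x)+R_r .$$

Set $F_0=N$. Then for every cubic $\phi(\lambda)=\sum_{r=0}^3c_r\lambda^r$,

$$\sum_rc_rF_r=\sum_x\phi(\lambda_x)+\sum_x\phi'(\lambda_x)(m_x-\lambda_x)+c_2R_2+c_3R_3. \tag{15}$$

This is an algebraic identity, so the coefficients may depend on the data.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $(1)$, $(\lambda_x)$ and $(\lambda_x^2)$. This span contains $(\phi'(\lambda_x))$. We claim that, for an absolute constant $C$,

$$E\|\Pi(m-\lambda)\|^2\le3s,\qquad ER_2^2\le C\sigma^2,\qquad ER_3^2\le C\Lambda^2\sigma^2. \tag{16}$$

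The indicator vector of $S_j$ has covariance matrix $\Sigma_j=G_j-q_jq_j^T$, and $0\preceq\Sigma_j\preceq G_j$. The first bound follows because $\Pi$ has rank at most three.

For the other two, write the indicators as $q_j(x)+\xi_j(x)$ and expand, following Hoeffding (1948). Each $R_r$ is a sum of orthogonal terms $\sum_xw_I(x)\prod_{j\in I}\xi_j(x)$, indexed by sets $I$ of searchers. The coefficients $w_I$ are as follows.

| $I$ | $R_2$ | $R_3$ |
|---|---|---|
| $\emptyset$ | $-a$ | $-3\lambda a+2\sum_jq_j^3$ |
| $\{j\}$ | $-2q_j$ | $-6q_j(\lambda-q_j)-3a$ |
| $\{j,l\}$ | $2$ | $6(\lambda-q_j-q_l)$ |
| $\{i,j,l\}$ | $0$ | $6$ |

The constant terms have magnitudes at most $h$ and $3\Lambda h$. For non-empty $I$, the Schur product theorem bounds the second moment of the corresponding term:

$$\sum_{x,y}w_I(x)w_I(y)\prod_{j\in I}\Sigma_j(x,y)\le\sum_{x,y}|w_I(x)w_I(y)|\prod_{j\in I}G_j(x,y).$$

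Summing over $I$ gives four estimates.

1. Pairs with $|w_I|\le1$ contribute at most $\sum_{x,y}G(x,y)^2=s^2$.
2. Triples with $|w_I|\le1$ contribute at most $\sum_{x,y}G(x,y)^3\le\Lambda s^2$.
3. Singletons with $|w_{\{j\}}|\le q_j$ contribute at most $\sum_jq_j^TG_jq_j\le\sum_j\operatorname{tr}G_j^2\le s^2$.
4. Singletons with $w_{\{j\}}=a$ contribute at most $a^TGa\le s\Lambda h$.

Rescaling these according to the table proves (16).

Suppose in addition that every $|S_j|$ is at most a constant $n$. Then $\operatorname{tr}G_j^2\le n^2\max_xq_j(x)$ and $s^2=EV+\sum_j\operatorname{tr}G_j^2$. Hence

$$h\le\Lambda n,\qquad s^2\le EV+\Lambda n^2. \tag{17}$$

Put $Y_{jl}=|S_j\cap S_l|^2$. Then $Y_{jl}\le n^2$ and $\sum_{l\ne j}E[Y_{jl}\mid S_j]\le\Lambda n^2$. Only pairs that share a searcher are correlated, so

$$\operatorname{Var}V\le2n^2EV+4\Lambda n^2EV\le6\Lambda n^2EV.$$

Also $\operatorname{Var}F_1\le nEF_1$. Chebyshev's inequality, with $\sqrt{vw}\le(v+w)/2$, shows that each of

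$$EV\le2V+\frac{6\Lambda n^2}{\beta},\qquad EF_1\le2F_1+\frac n\beta \tag{18}$$

holds with probability at least $1-\beta$.

## Appendix B: The coverage of (12)

In this appendix $C$ denotes constants that depend only on $\gamma$.

**The largest search.** We use the sample maximum as a tolerance limit, as in Wilks (1941). Let $Z_j=N_j+j/(k+1)$ and $Z=\max_jZ_j$. The value of $Z$ determines both $n$ and the unique index $J$ attaining the maximum. For $z$ in the finite support of $Z$, put

$$\Phi(z)=P(Z\le z),\qquad \Psi(z)=\min_xP(x\text{ found},\ Z\le z).$$

Both functions are nondecreasing, and $P(\Phi(Z)<\gamma)\le\gamma$.

If $\Psi(z)<\gamma$ for some $z$, let $z^*$ be the largest such value, and let $x^*$ attain the minimum at $z^*$. The item $x^*$ is not random, so (8) applies to it. Thus

$$\begin{aligned}
P\big(\Psi(Z)<\gamma,\ (\alpha-4\gamma)W\ge1\big)
&\le P(x^*\text{ found},\ Z\le z^*)+P\big(x^*\text{ missed},\ (\alpha-4\gamma)W\ge1\big)\\
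&\le\gamma+(\alpha-4\gamma).
\end{aligned} \tag{19}$$

If there is no such $z$, the left side is zero.

**The conditional model.** Fix $z$ with $\Phi(z)\ge\gamma$, and condition on $Z=z$. The searches remain independent, with $S_J$ conditioned on $Z_J=z$ and each other $S_j$ on $Z_j\le z$. All have size at most $n$. We apply Appendix A, with its notation, to this conditional distribution.

For $j\ne J$, let $\pi_j$ be the unconditional probability that $Z_j\le z$. By (2),

$$\frac{p_j-(1-\pi_j)}{\pi_j}\le q_j(x)\le\frac{p_j}{\pi_j}.$$

So the values of $q_j$ lie in an interval of length $1/\pi_j-1$. These lengths sum to at most $\prod_{j\ne J}\pi_j^{-1}-1\le1/\gamma-1$, and the values of $q_J$ lie in $[0,1]$. We may therefore take

$$\Lambda=\frac{EF_1}{N}+\frac1\gamma .$$

If also $\Psi(z)\ge\gamma$, then for every $x$, with $P$ denoting the original distribution,

$$\gamma\le P(x\text{ found}\mid Z\le z)\le\lambda_x+P(x\in S_J\mid Z_J\le z).$$

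The last probabilities sum over $x$ to at most $n$, and hence

$$\sum_x(\gamma-\lambda_x)_+\le n. \tag{20}$$

**The two limits.** By (16) and Markov's inequality, with conditional probability at least $1-2\gamma$ we have both bounds (18), with $\beta=\gamma/2$, together with

$$\|\Pi(m-\lambda)\|^2\le C\sigma,\qquad |R_2|\le C\sigma,\qquad |R_3|\le C\Lambda\sigma .$$

Work on this event. We may suppose $F_2>0$, since otherwise the interval certainly covers $N$.

The Cauchy–Schwarz inequality gives $F_1^2\le N(F_1+F_2)$, that is, $F_1/N\le1+\tau$. Since $n\le N$, (17) and (18) now give

$$\Lambda\le C(1+\tau),\qquad \sigma\le C(1+\tau)\left(n+\sqrt V\right). \tag{21}$$

Put $A=\sum_x(\lambda_x-\tau)^2$. For $\phi=(\lambda-\tau)^2$, the left side of (15) is $\tau^2(N-\hat N)$. It differs from $A$ by at most $C(\sqrt{\sigma A}+\sigma)$, so

$$-C\sigma\le\tau^2(N-\hat N)\le2A+C\sigma. \tag{22}$$

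With (21), this proves the lower limit in (12) for large enough $C_\gamma$.

Now suppose $\Psi(z)\ge\gamma$, and take $\phi=\lambda(\lambda-\tau)^2$. The left side of (15) is $Q$, and $|\phi'(\lambda_x)|\le(3\Lambda+\tau)|\lambda_x-\tau|$. By (20), $\sum_x\phi(\lambda_x)\ge\gamma A-n(1+\tau)^2$. Therefore

$$Q\ge\gamma A-n(1+\tau)^2-C(1+\tau)\left(\sqrt{\sigma A}+\sigma\right)\ge\frac{\gamma A}2-C(1+\tau)^2(\sigma+n).$$

Substituting in (22), and using (21), gives

$$\tau^2(N-\hat N)\le\frac{4Q}{\gamma}+C(1+\tau)^3\left(n+\sqrt V\right),$$

which implies the upper limit in (12).

The interval can thus fail in only three ways: $\Phi(Z)<\gamma$, the event in (19) occurs, or the conditional bounds fail. The total probability is at most $\gamma+(\alpha-3\gamma)+2\gamma=\alpha$.

## Appendix C: The length of (12)

Apply Appendix A to the unconditional distributions of a many-search sequence. Every $\lambda_x$ equals $\lambda=\sum_jp_j\to t$, so $\Lambda$ can be taken bounded. Also

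$$h=N\sum_jp_j^2\le\frac1N\sum_{x,y}G(x,y)\le s .$$

By (16), $\zeta=F_1-N\lambda$ is $O_P(\sqrt{Ns})$, and $R_2$ and $R_3$ are $O_P(s)$. Since $s=o(N)$, it follows for $r=2,3$ that

$$F_r=N\lambda^r+r\lambda^{r-1}\zeta+O_P(s)=N(F_1/N)^r+O_P(s).$$

Consequently $\tau\to t$ in probability, $\hat N=N+O_P(s)$ and $Q=O_P(s)$. Moreover $EV\le s^2$. If $u<\alpha-4\gamma$, then (11) shows that the upper end is finite with probability tending to one. This proves Theorem 3(b).

In the cluster model with $p_j=p$, $kp\to t$ and $k\ge\sqrt M$,

$$s^2=cN(kp)^2+N(N-c)(kp^2)^2=O(cN).$$

The variables $N_j/c$ have mean $Mp=O(\sqrt M)$, and their variances sum to $O(M)$. Hence $n=O_P(c\sqrt M)=O_P(\sqrt{cN})$, which gives the upper bound in (c).

For the lower bound, compare $M$ clusters with $M'=M+\lceil\varepsilon\sqrt M\rceil$ clusters, keeping $c$, $k$ and $p$ the same. Given the number of clusters found, the data have the same distribution in both models. That number is binomial, with success probability tending to $1-u$.

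By the local limit theorem, the total variation distance between the two binomial distributions is at most $O(\varepsilon)+o(1)$. Under the first model, an honest interval therefore contains both $cM$ and $cM'$ with probability at least $1-2\alpha-O(\varepsilon)-o(1)$. For small fixed $\varepsilon$ this is bounded away from zero. On that event the length is at least $\varepsilon\sqrt{cN}$, which completes the proof of (c).

## Appendix D: A fixed number of searches

To prove Theorem 2(b), choose $0<r_j<p_j$ such that $\alpha'=\prod_j(1+r_j)^{-1}<\alpha$. Let $\mathcal E$ be the observable event that every $S_j$ is non-empty and

$$\Big|S_j\cap\bigcap_{l\in I}S_l\Big|\ge N_j\prod_{l\in I}r_l$$

for every $j$ and every set $I$ of other searchers. In the stated classical model $P(\mathcal E)\to1$, by the law of large numbers. We show that in *every* model

$$P(\mathcal E,\ x\text{ missed})\le\alpha'. \tag{23}$$

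Let that model have probabilities $p_j'$. We may take them all below one, since otherwise $x$ is never missed. Put $\delta_j=p_j'/(1-p_j')$ and $\rho_j=\delta_j/r_j$.

The item $x$ is missed with probability $\prod_j(1+\delta_j)^{-1}$. Given this event the searches remain independent, and $S_j$ contains any given item with probability at most $\delta_j$. Choose $j$ with the largest $\rho_j$, and apply Markov's inequality, conditionally on $S_j$, with $I=\{l\ne j:\rho_l<1\}$. This gives

$$P(\mathcal E,\ x\text{ missed})\le\frac1{1+\rho_jr_j}\prod_{l\ne j}\frac{\min(1,\rho_l)}{1+\rho_lr_l}.$$

Each factor with $l\ne j$ is at most $1/(1+r_l)$, which proves (23) if $\rho_j\ge1$. If $\rho_j<1$, combine the first factor with any one other. Since $\rho_l\le\rho_j$,

$$\frac{\rho_l}{(1+\rho_lr_l)(1+\rho_jr_j)}\le\frac{\rho_j}{(1+\rho_jr_l)(1+\rho_jr_j)}\le\frac1{(1+r_l)(1+r_j)}.$$

The last step holds because the middle expression increases in $\rho_j$ on $[0,1]$ when $r_jr_l\le1$. This proves (23) in both cases.

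Averaging (23) over $x$ and applying Markov's inequality gives $P(\mathcal E,\ X/N\ge\alpha'/\alpha)\le\alpha$. Take the interval with lower end $N_f$, and with upper end $N_f/(1-\alpha'/\alpha)$ on $\mathcal E$ and infinity otherwise. It is honest, and it is finite on $\mathcal E$, as required.

## References

Anderson, D. R., Burnham, K. P. and White, G. C. (1994), 'AIC model selection in overdispersed capture-recapture data', *Ecology* 75, 1780–1793.

Bahadur, R. R. and Savage, L. J. (1956), 'The nonexistence of certain statistical procedures in nonparametric problems', *Annals of Mathematical Statistics* 27, 1115–1122.

Broder, A. Z. (1997), 'On the resemblance and containment of documents', in *Compression and Complexity of Sequences*, IEEE, 21–29.

Chao, A. (1987), 'Estimating the population size for capture-recapture data with unequal catchability', *Biometrics* 43, 783–791.

Chapman, D. G. (1951), 'Some properties of the hypergeometric distribution with applications to zoological sample censuses', *University of California Publications in Statistics* 1, 131–160.

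Cowan, C. D. and Malec, D. (1986), 'Capture-recapture models when both sources have clustered observations', *Journal of the American Statistical Association* 81, 347–353.

Darroch, J. N. (1958), 'The multiple-recapture census I. Estimation of a closed population', *Biometrika* 45, 343–359.

Efron, B. and Stein, C. (1981), 'The jackknife estimate of variance', *Annals of Statistics* 9, 586–596.

Eriksson, E. (2026), 'The unseen species problem revisited', arXiv:2602.08769.

Harris, B. (1959), 'Determining bounds on integrals with applications to cataloging problems', *Annals of Mathematical Statistics* 30, 521–548.

Hoeffding, W. (1948), 'A class of statistics with asymptotically normal distribution', *Annals of Mathematical Statistics* 19, 293–325.

Lincoln, F. C. (1930), 'Calculating waterfowl abundance on the basis of banding returns', *US Department of Agriculture Circular* 118.

Link, W. A. (2003), 'Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities', *Biometrics* 59, 1123–1130.

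Mao, C. X. and Lindsay, B. G. (2007), 'Estimating the number of classes', *Annals of Statistics* 35, 917–930.

Petersen, C. G. J. (1896), 'The yearly immigration of young plaice into the Limfjord from the German Sea', *Report of the Danish Biological Station* 6.

Seber, G. A. F. (1982), *The Estimation of Animal Abundance and Related Parameters*, 2nd edn, Griffin, London.

Sun, J., Van Baelen, L., Plettinckx, E. and Crawford, F. W. (2020), 'Dependence-robust confidence intervals for capture-recapture surveys', arXiv:2008.00127.

Vovk, V. and Wang, R. (2021), 'E-values: calibration, combination and applications', *Annals of Statistics* 49, 1736–1754.

Webster, A. J. and Kemp, R. (2013), 'Estimating omissions from searches', *The American Statistician* 67, 82–89.

Wilks, S. S. (1941), 'Determination of sample sizes for setting tolerance limits', *Annals of Mathematical Statistics* 12, 91–96.
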